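\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Sm}{\mathbf{S}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{\Large\textbf{Hessian Splines on Curved and Unknown Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
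J.~Kim's representation theorem expresses the Hessian smoothing spline on a known, flat, compact manifold through Green's functions. We extend it to every connected Riemannian manifold of dimension $d$ and to covariant penalties of every order $m>d/2$. The condition on the order is necessary, and the Hessian spline is biharmonic only on flat manifolds. Our main result removes the assumption that the manifold is known. From $N$ random points on an unknown closed $C^k$ submanifold of Euclidean space, we construct a spline whose smoother matrix is within $O((\log N/N)^{k/d})$ of the true one in operator norm, simultaneously for all smoothing parameters. This holds for every $k\geq2$ for the Hessian penalty, and for $k\geq 2m-2$ in general. A matching lower bound shows that the rate is minimax optimal, including the logarithm. Thus the spline can be recovered as accurately as the position of the manifold, although its penalty involves derivatives of the metric.
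\end{abstract}

\section{Introduction}

The bending energy of a thin plate has an intrinsic counterpart of every order $m\geq2$. On a $d$-dimensional Riemannian manifold $\M$ with Levi-Civita connection $\nabla$ and a measure $\mu$, it is
\begin{equation*}
\HH(f)=\int_\M|\nabla^mf|^2\,d\mu .
\end{equation*}
The case $m=2$ is the Hessian energy. Given distinct sites $p_1,\dots,p_N\in\M$, responses $\y\in\R^N$ and a parameter $\lambda>0$, a \textit{smoothing spline} is a minimizer of
\begin{equation}\label{loss}
\mathcal L(f;\lambda)=\sum_{i=1}^N(y_i-f(p_i))^2+\lambda\HH(f).
\end{equation}
The main theorem of J.~Kim \cite[Theorem 3]{kim} concerns $m=2$ and a flat compact $\M$, with a Neumann condition if there is a boundary. It states that the minimizer exists, is unique, and is a combination of biharmonic Green's functions and functions with zero Hessian.

Sections 3 and 4 determine how far this statement extends. A Green's function representation holds without flatness, compactness or boundary conditions as soon as $2m>d$. For $2m\leq d$ there is in general no minimizer, so the theorem of \cite{kim} needs the hypothesis $d\leq3$.

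\bigskip
In manifold learning we see the sites only as points of $\R^n$, and the Green's function is unavailable because $\M$ is unknown. The fitted values of the spline are $\Sm_\lambda\y$ for an $N\times N$ \textit{smoother matrix} $\Sm_\lambda$, which depends on $\M$. For flat $\M$, Kim proposes a substitute based on Hessian Eigenmaps \cite{hlle} and argues informally that its error is $O_p(N^{-1/d})$.

We find the best accuracy that any substitute can have. For random sites on a closed $C^k$ submanifold, flat or curved, we construct from the sites alone a smooth manifold whose spline satisfies, with high probability,
\begin{equation}\label{rate}
\sup_{\lambda>0}\norm{\widehat\Sm_\lambda-\Sm_\lambda}_2\leq C\left(\frac{\log N}{N}\right)^{k/d}.
\end{equation}
No procedure improves on this rate. The precise statement is Theorem \ref{unknown}, which is proved in Section 5.

To see the difficulty, write $h=(\log N/N)^{1/d}$. Up to logarithms, the position of $\M$ can be estimated to order $h^k$, its tangent spaces only to order $h^{k-1}$, and its second fundamental form only to order $h^{k-2}$ \cite{al}. The penalty contains $m-1$ derivatives of the metric, and a direct comparison of the true and estimated penalties gives $h^{k-m+1}$. Moving these derivatives onto the spline is obstructed by its singularities at the sites. We split the spline into a regular part, on which we can integrate by parts, and a singular part of small energy. This recovers all $m-1$ lost orders, uniformly in $\lambda$.

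\bigskip
Splines on known spaces have a long history. The Hilbert space argument of Section 4 is that of Duchon \cite{duchon} and Wahba \cite{wahba}. Laplacian penalties on compact manifolds are treated in \cite{ptkim,spr}, and the covariant Hessian is used for regression in \cite{shs}. Stein et al.\ \cite{stein} add a curvature term to the Hessian energy of a surface in order to obtain the biharmonic equation. Meng and Perez \cite{mp} study the Hessian penalty on known compact orientable manifolds of dimension at most three and apply the representer theorem to it. That case of Theorem \ref{known}(i) should therefore be regarded as known.

For point clouds, convergence rates are available for regression with graph Laplacians and their powers \cite{gbt,gmt}, and with diffusion maps kernels \cite{hhs}. These works estimate a regression function or a heat kernel, rather than the minimizer of (\ref{loss}). The rate in (\ref{rate}) is familiar from estimating the manifold itself \cite{al,kz} and its geodesic distances \cite{ac,abl}. Our reconstruction combines the local polynomials of \cite{al} with the gluing device of \cite{fiklm}, and our lower bound hides bumps between the samples as in \cite{kz}. It is a standard fact of surface finite elements that a small normal displacement changes the metric only in proportion to its size \cite{demlow}; see \cite{hp} for the geometric errors of covariant derivatives of tensors. To our knowledge, the bound (\ref{rate}) and its optimality are new, even for the Hessian penalty on surfaces.

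Throughout, \textit{closed} means compact, connected and without boundary. We write $\norm{\cdot}$ for the $L^2$ norm, and $\norm{\cdot}_2$ for the Euclidean norm and its operator norm. The empirical product is $\langle v,w\rangle_N=N^{-1}\sum_iv(p_i)w(p_i)$, with norm $\norm{\cdot}_N$. Vectors in $\R^N$ are viewed as functions on the sites.

\section{Theory}

\subsection{The Energy Space}

Let $\M$ be connected, possibly with boundary, and let $\M^\circ$ be its interior. The metric need only be $C^{m-1}$ in a $C^m$ atlas, and $\mu$ may have any positive continuous density on $\M^\circ$. We write $\HH(f,v)$ for the bilinear form of $\HH$. Fix a nonempty, relatively compact open subset $\Omega$ of $\M^\circ$, and define
\begin{equation*}
\mathscr E=\{f\in W^{m,2}_{\rm loc}(\M^\circ):\HH(f)<\infty\},\qquad
\norm f_{\mathscr E}^2=\HH(f)+\sum_{j<m}\int_\Omega|\nabla^jf|^2d\mu .
\end{equation*}

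\begin{lemma}\label{space}
$\mathscr E$ is a Hilbert space, continuously included in $W^{m,2}_{\rm loc}(\M^\circ)$. If $\M$ is compact with smooth or empty boundary and $\mu$ is the volume measure, then $\mathscr E=W^{m,2}(\M)$ with equivalent norms.
\end{lemma}
\begin{proof}
Exhaust $\M^\circ$ by connected, relatively compact Lipschitz domains $U\supset\Omega$. On each we have the Poincar\'e inequality $\norm u_{L^2(U)}\leq C_U(\norm{\nabla u}_{L^2(U)}+\norm u_{L^2(\Omega)})$. Apply it to $u=|\nabla^jf|$ for $j=m-1,\dots,0$, using Kato's inequality $|\nabla u|\leq|\nabla^{j+1}f|$. This gives $\norm f_{W^{m,2}(U)}\leq C_U\norm f_{\mathscr E}$, from which completeness follows. In the compact case we may take $U=\M^\circ$, since on a Lipschitz domain a function with square integrable gradient is square integrable.
\end{proof}

When the metric is smooth and $\mu$ is the volume measure, the Euler--Lagrange operator $A=(\nabla^m)^*\nabla^m$ is elliptic of order $2m$. For $m=2$, Bochner's formula gives
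\begin{equation}\label{bochner}
Af=\Delta^2f+\dv(\Ric\nabla f).
\end{equation}

\subsection{Closed Manifolds}

For the rest of this section, $(\M,g)$ is smooth and closed, and $\mu$ is its volume measure. Let $C_P$ be a constant such that $\norm{v-\bar v}\leq C_P\norm{\nabla v}$, where $\bar v$ is the mean of $v$. Constants depend only on $d$, $m$ and $C_P$ unless stated otherwise. The symbol $*$ denotes a linear combination of $g$-contractions with universal constant coefficients.

\begin{lemma}\label{interp}
Let $1\leq j<s\leq2m$ and $v\in W^{s,2}(\M)$. For all $\ell,\delta>0$,
\begin{equation*}
\norm{\nabla^jv}\leq C\norm{\nabla^sv},\qquad
\ell^j\norm{\nabla^jv}\leq\delta\ell^s\norm{\nabla^sv}+C_\delta\norm v .
\end{equation*}
\end{lemma}
\begin{proof}
We may assume $\bar v=0$. Put $x_j=\norm{\nabla^jv}$. As in \cite{hamilton}, integration by parts gives $x_j^2\leq\sqrt d\,x_{j-1}x_{j+1}$. Starting from $x_0\leq C_Px_1$, we obtain $x_j\leq Cx_{j+1}$ by induction. The same inequalities imply $x_j\leq Cx_0^{1-j/s}x_s^{j/s}$, and Young's inequality gives the second claim.
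\end{proof}

Only a limited number of curvature derivatives of our estimated manifold will be uniformly bounded. We therefore need an elliptic estimate which keeps track of them.

\begin{lemma}\label{elliptic}
Suppose the curvature tensor satisfies $|\nabla^q\Rm|\leq C_R$ for $q\leq2m-4$. Then for $v\in W^{2m,2}(\M)$ and $0<\ell\leq1$,
\begin{equation*}
\sum_{j=0}^{2m-1}\ell^j\norm{\nabla^jv}\leq C\big(\norm v+\ell^{2m}\norm{Av}\big),
\end{equation*}
where $C$ also depends on $C_R$.
\end{lemma}
\begin{proof}
By density we may take $v$ smooth. Put $s=2m-1$. The tensors $\nabla^m(-\Delta)^{m-1}v$ and $(\nabla^*)^{m-1}\nabla^sv$ differ only in the order of differentiation. The two innermost derivatives commute. Exchanging any other adjacent pair produces a derivative of $\Rm*\nabla^iv$ with $i\geq1$. Pairing with $\nabla^mv$, we see that $\HH(v,(-\Delta)^{m-1}v)-\norm{\nabla^sv}^2$ is a sum of terms
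\begin{equation*}
\int_\M\nabla^q\Rm*\nabla^iv*\nabla^jv\,d\mu,\qquad i,j\geq1,\quad q+i+j=2s-2 .
\end{equation*}
The three positive integers $q+3$, $i$, $j$ have sum $2s+1$. If one exceeds $s$, the other two are at most $s-1$. In that case we integrate by parts to remove the outermost derivative from the corresponding factor. After finitely many steps all three are at most $s$. Then $q\leq2m-4$ and $\min(i,j)\leq s-1$, so Lemma \ref{interp} gives
\begin{equation*}
\norm{\nabla^sv}^2\leq C\big(\norm{Av}+\norm{\nabla^sv}\big)\norm{\nabla^{s-1}v}.
\end{equation*}
Multiply by $\ell^{2s}=\ell^{2m}\ell^{s-1}$ and set $X=\ell^s\norm{\nabla^sv}$. By Lemma \ref{interp},
\[
X^2\leq C(\ell^{2m}\norm{Av}+X)(\delta X+C_\delta\norm v).
\]
Taking $\delta$ small bounds $X$ as required. The lower derivatives follow from Lemma \ref{interp}.
\end{proof}

\subsection{Change of Metric}

Let $g'=g+\alpha$, where $\alpha$ is a symmetric tensor of class $C^{m-1}$. Suppose that for some $h\leq1$,
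\begin{equation}\label{pert}
|\nabla^j\alpha|\leq\varepsilon h^{-j}\quad(0\leq j\leq m-1),
\end{equation}
and that $\eta:=\varepsilon h^{1-m}$ is below a sufficiently small constant. Let $\HH'$ be the energy defined by $g'$ and its volume measure, and put $\DD=\HH'-\HH$. We write $[v]=\sum_{j=1}^mh^j\norm{\nabla^jv}_{L^2(\supp\alpha)}$.

\begin{lemma}\label{metric}
For $v,w\in W^{m,2}(\M)$,
\begin{align}
|\DD(v,w)|&\leq C\varepsilon h^{-2m}[v][w],\label{Da}\\
|\DD(v,w)|&\leq C\eta\,\HH(v)^{1/2}\HH(w)^{1/2},\label{Db}\\
\DD(v,v)&=\sum_{j=0}^{m-1}\int_\M\nabla^j\alpha*\nabla^{m-j}v*\nabla^mv\,d\mu+O(\eta^2)\HH(v).\label{Dc}
\end{align}
\end{lemma}
\begin{proof}
The two connections differ by $(g')^{-1}*\nabla\alpha$. By induction, $(\nabla')^mv-\nabla^mv$ is a sum of contractions of copies of $(g')^{-1}$ with
\begin{equation*}
\nabla^{j_1}\alpha\otimes\cdots\otimes\nabla^{j_r}\alpha\otimes\nabla^iv,\qquad r,i,j_1,\dots,j_r\geq1,\quad j_1+\cdots+j_r+i=m .
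\end{equation*}
Such a term is bounded by $C\varepsilon^rh^{i-m}|\nabla^iv|\leq C\eta^r|\nabla^iv|$. The inverse metric and the volume density change by terms linear in $\alpha$, up to $O(\varepsilon^2)$. Expanding the integrand of $\HH'$ now gives (\ref{Da}), and also (\ref{Db}) by Lemma \ref{interp}. The terms linear in $\alpha$ form the sum in (\ref{Dc}), and all others are $O(\eta^2)\HH(v)$.
\end{proof}

\begin{lemma}\label{compare}
Let $2m>d$ and $\tau=\lambda/N$. Let $f$ and $f'$ minimize (\ref{loss}) over $W^{m,2}(\M)$ with penalties $\HH$ and $\HH'$, and put $e=f-f'$. Then
\begin{equation*}
\HH(e)\leq2\DD(f,e),\qquad\HH(e)\leq C\eta^2\HH(f),\qquad
\langle\y,e\rangle_N=\tau\DD(f,f)+O(\eta^2)\norm\y_N^2 .
\end{equation*}
\end{lemma}
\begin{proof}
The Euler--Lagrange equation for $f$ is
\begin{equation}\label{EL}
\langle f,v\rangle_N+\tau\HH(f,v)=\langle\y,v\rangle_N\quad\text{for all }v .
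\end{equation}
Subtracting the equation for $f'$ and taking $v=e$ gives $\norm e_N^2+\tau\HH'(e)=\tau\DD(f,e)$. By (\ref{Db}) we have $\HH'\geq\HH/2$, and the first two claims follow. Testing each equation with the other minimizer gives
\[
\langle\y,e\rangle_N=\tau\DD(f,f')=\tau\DD(f,f)-\tau\DD(f,e).
\]
The last term is $O(\eta^2)\tau\HH(f)$. Comparing $f$ with the zero function shows that $\tau\HH(f)\leq\norm\y_N^2$.
\end{proof}

\section{Splines on Curved Manifolds}

We return to the setting of Section 2.1, with sites in $\M^\circ$. We minimize over a closed subspace $\mathscr V\subseteq\mathscr E$ containing the $C^m$ functions of compact support in $\M^\circ$. The choice $\mathscr V=\mathscr E$ imposes no boundary condition. By Lemma \ref{space}, the Neumann space of \cite{kim} is another admissible choice.

Let $\NN=\{\zeta\in\mathscr V:\nabla^m\zeta=0\}$. We show in Section 4 that $\NN$ has a finite basis $\zeta^1,\dots,\zeta^\nu$ which is orthonormal in $L^2(\Omega,\mu)$. Let $\mathbf Z$ be the $\nu\times N$ matrix with entries $\zeta^j(p_i)$. A \textit{Green's function} is a family $G(\cdot,q)\in\mathscr V$, orthogonal to $\NN$ in $L^2(\Omega,\mu)$, such that
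\begin{equation}\label{green}
\HH(G(\cdot,q),v)=v(q)-\sum_{j=1}^\nu\zeta^j(q)\int_\Omega\zeta^jv\,d\mu\qquad(v\in\mathscr V,\ q\in\M^\circ).
\end{equation}

\begin{thm}\label{known}
Let $\M$ be any connected Riemannian manifold of dimension $d$.
\begin{enumerate}
\item[(i)] If $2m>d$, there is a unique Green's function. Minimizers of (\ref{loss}) over $\mathscr V$ exist, and they are exactly the functions
\begin{equation}\label{rep}
f=\sum_{i=1}^Na_iG(\cdot,p_i)+\sum_{j=1}^\nu b_j\zeta^j,\qquad
(\mathbf G+\lambda\mathbf I)\mathbf a+\mathbf Z^\top\mathbf b=\y,\quad\mathbf Z\mathbf a=0,
\end{equation}
where $\mathbf G_{ij}=G(p_i,p_j)$. They all have the fitted values $\Sm_\lambda\y$ for a symmetric matrix $\Sm_\lambda$. The minimizer is unique if and only if $\mathbf Z$ has rank $\nu$, which is always the case when $\M$ is closed.
\item[(ii)] If $2m\leq d$, the infimum of (\ref{loss}) over the continuous functions in $\mathscr V$ is zero. It is attained only if an element of $\NN$ interpolates the data.
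\item[(iii)] Let $m=2$ and $d\leq3$, with a smooth metric and its volume measure. If $\M$ is flat, every minimizer is biharmonic away from the sites. Otherwise, there is no finite-dimensional space $\mathscr F$ of continuous functions such that all minimizers, for all sites and responses, satisfy $\Delta^2f\in\mathscr F$ away from the sites.
\end{enumerate}
\end{thm}

By (iii), no normalization of a biharmonic Green's function can represent the Hessian splines of a curved manifold.

\bigskip
Next we describe the model for an unknown manifold. From here on, a submanifold of $\R^n$, $n>d$, carries its induced metric and volume measure, and its splines are taken over $W^{m,2}$.

\begin{defn}
The class $\mathfrak M_k(L)$ consists of the closed $d$-dimensional submanifolds $\M\subset B(0,L)\subset\R^n$ with the following property. For each $p\in\M$, use coordinates $(t,z)\in T_p\M\times(T_p\M)^\perp$ centered at $p$. Then $\M\cap\{|t|,|z|<1/L\}$ is the graph of a $C^k$ map $F_p$ on $\{|t|<1/L\}$, whose derivatives of order at most $k$ have norm at most $L$.
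\end{defn}

\begin{defn}
The sites are \textit{$h$-balanced}, with constant $\theta\geq1$, if
\[
\theta^{-1}Nh^d\leq\#\{i:|p_i-p|\leq h\}\leq\theta Nh^d\qquad\text{for every }p\in\M .
\]
\end{defn}

No separation between sites is assumed. The algorithm of Section 5.1 uses only the sites and the numbers $d,k,L,h$. It returns a smooth closed manifold $\Mh$ with nearest point projection $\pi$. Let $\hat f_\lambda$ be the spline (\ref{rep}) on $\Mh$ with sites $\pi(p_i)$, and $\widehat\Sm_\lambda$ its smoother matrix. Let $f_\lambda$ and $\Sm_\lambda$ be the corresponding objects on $\M$. Our main result is the following.

\begin{thm}\label{unknown}
Let $m\geq2$ and $k\geq2m-2$ be integers, with $2m>d$.
\begin{enumerate}
\item[(i)] There are $C,h_0>0$, depending only on $d,n,m,k,L,\theta$, such that for every $\M\in\mathfrak M_k(L)$ and all $h$-balanced sites with $h\leq h_0$,
\begin{equation*}
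\sup_{\lambda>0}\norm{\widehat\Sm_\lambda-\Sm_\lambda}_2\leq Ch^k,\qquad
\sup_{\lambda\geq Nh^{2m}}\norm{\hat f_\lambda\circ\pi-f_\lambda}_{L^2(\M)}\leq Ch^k\norm\y_N .
\end{equation*}
\item[(ii)] Suppose the sites are i.i.d.\ with a density between $1/L$ and $L$. There are $C_0$ and $\theta$, depending only on $d,n,L$, such that for large $N$ the bounds in (i) hold with $h=C_0(\log N/N)^{1/d}$, with probability at least $1-1/N$.
\item[(iii)] If $L$ is large enough in terms of $d,n,k$, there is $c>0$ with the following property. For all large $N$ and every procedure $\mathbf T(p_1,\dots,p_N,\lambda,\y)\in\R^N$, there are $\M\in\mathfrak M_k(L)$ and a density as in (ii) for which, with probability at least $1/3$,
\begin{equation*}
\sup_{\lambda>0}\ \sup_{\norm\y_2=1}\norm{\mathbf T(p_1,\dots,p_N,\lambda,\y)-\Sm_\lambda\y}_2\geq c\left(\frac{\log N}N\right)^{k/d}.
\end{equation*}
\end{enumerate}
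\end{thm}

The sampling density need not be known or continuous. Since the first bound in (i) is uniform in $\lambda$ and $\y$, it remains valid when $\lambda$ is chosen from the data.

\section{Reproducing Kernels}

\subsection{The Green's Function}

By Lemma \ref{space} and Rellich's theorem, the map $f\mapsto(\nabla^jf|_\Omega)_{j<m}$ from $\mathscr E$ to $L^2(\Omega,\mu)$ is compact. It is an isometry on $\NN$, so $\NN$ has finite dimension. An element of $\NN$ which vanishes on $\Omega$ has norm zero. Hence $\NN$ has an $L^2(\Omega,\mu)$-orthonormal basis. Write $\mathscr V=\mathscr V_0\oplus\NN$, where $\mathscr V_0$ is orthogonal to $\NN$ in $L^2(\Omega,\mu)$.

We claim that $\norm v_{\mathscr E}^2\leq C\HH(v)$ on $\mathscr V_0$. Otherwise there are unit vectors $v_i\in\mathscr V_0$ with $\HH(v_i)\to0$. By compactness of the map above, a subsequence is Cauchy in $\mathscr E$. Its limit is a unit vector in $\mathscr V_0\cap\NN=\{0\}$, a contradiction.

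Thus $(\mathscr V_0,\HH)$ is a Hilbert space. If $2m>d$, evaluations are continuous by Lemma \ref{space} and the Sobolev embedding theorem, so this space has a unique reproducing kernel $G$. The right side of (\ref{green}) is the value at $q$ of the $\mathscr V_0$-component of $v$. Therefore (\ref{green}) is equivalent to the reproducing property.

\subsection{Proof of Theorem \ref{known}}

\begin{proof}
(i) By convexity, $f$ is a minimizer if and only if (\ref{EL}) holds on $\mathscr V$ with $\tau=\lambda/N$. With $a_i=(y_i-f(p_i))/\lambda$, this reads
\[
\HH(f,v)=\sum_ia_iv(p_i)\qquad(v\in\mathscr V).
\]
Taking $v\in\NN$ gives $\mathbf Z\mathbf a=0$. By (\ref{green}), the function $f-\sum_ia_iG(\cdot,p_i)$ is then $\HH$-orthogonal to $\mathscr V$, so it lies in $\NN$. This proves (\ref{rep}), and the steps can be reversed.

The matrix $\mathbf G+\lambda\mathbf I$ is positive definite. Eliminating $\mathbf a$ turns (\ref{rep}) into the normal equations for minimizing $(\y-\mathbf Z^\top\mathbf b)^\top(\mathbf G+\lambda\mathbf I)^{-1}(\y-\mathbf Z^\top\mathbf b)$. Hence a solution exists, $\mathbf a$ and $\mathbf Z^\top\mathbf b$ are unique, and $\mathbf b$ is unique exactly when $\mathbf Z$ has rank $\nu$. The matrix $\Sm_\lambda$ is symmetric because the left side of (\ref{EL}) is. On a closed manifold, integration by parts shows that $\nabla^{j+1}\zeta=0$ implies $\nabla^j\zeta=0$ for $1\leq j<m$. So $\NN$ consists of the constants, and the rank condition holds.

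(ii) In a chart centered at a site, take a smooth $\chi$ which is supported in $B(0,1)$ and equals $1$ on $B(0,1/2)$. Put $\phi_J(x)=J^{-1}\sum_{j=J+1}^{2J}\chi(2^jx)$. The derivatives of the summands of orders $1,\dots,m$ live on disjoint annuli. They have bounded $L^2$ norms because $2m\leq d$. Thus $\phi_J(0)=1$ and $\HH(\phi_J)=O(1/J)$. Combinations of such functions interpolate any data with arbitrarily small energy. A function of loss zero interpolates the data and lies in $\NN$.

(iii) Every minimizer satisfies $Af=0$ away from the sites, so the flat case follows from (\ref{bochner}). Conversely, suppose that $\mathscr F$ exists. By (\ref{bochner}), the continuous map $\mathscr V\to L^2_{\rm loc}$ given by $f\mapsto\dv(\Ric\nabla f)$ sends every minimizer into $\mathscr F$.

The minimizers, over all sites and responses, form the linear space of functions $\sum_ia_iG(\cdot,p_i)+\zeta$ with $\mathbf Z\mathbf a=0$ and $\zeta\in\NN$. If $v\in\mathscr V_0$ is $\HH$-orthogonal to this space, then on each finite set $v$ agrees with an element of $\NN$. Taking sets which contain a fixed unisolvent set for $\NN$ shows that $v\in\NN$, so $v=0$. The minimizers are therefore dense, and the map sends all of $\mathscr V$ into $\mathscr F$.

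If $\Ric\neq0$ on an open set, test functions in disjoint balls of that set show that the map has infinite rank. Hence $\Ric=0$, which in dimension at most three means that $\M$ is flat.
\end{proof}

\section{Splines on Unknown Manifolds}

We now prove Theorem \ref{unknown}. Note that $k\geq m\geq2$. Constants may depend on $d,n,m,k,L,\theta$, and $h$ is assumed to be small. Let $X_p(t)=(t,F_p(t))$, let $\bar X_p$ be its Taylor polynomial of degree $k-1$ at $0$, and let $\Pi_p$ be the orthogonal projection onto $(T_p\M)^\perp$.

\subsection{The Algorithm}

By scaling and equivalence of norms, there is $K=K(d,k)\geq2$ such that every polynomial $Q$ on $\R^d$ of degree less than $k$ satisfies
\[
\sup_{|t|\leq2Kh}|\nabla Q|\leq(2h)^{-1}\sup_{|t|\leq Kh}|Q| .
\]
Let $t_0$ maximize $|Q|$ on $\{|t|\leq Kh\}$, and consider the sites within distance $h$ of $X_p(t_0)$. We conclude that
\begin{equation}\label{norming}
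|Q(t_i)|\geq\tfrac12\sup_{|t|\leq Kh}|Q|\quad\text{for at least $Nh^d/\theta$ sites $X_p(t_i)$ with $|t_i|\leq2Kh$.}
\end{equation}
The algorithm has three steps.

\begin{enumerate}
\item \textit{Local fits.} Choose a maximal $h$-separated subset $\{p_i\}_{i\in I}$ of the sites. For $i\in I$, consider the maps
\[
R_i(x)=\Pi_i(x-p_i)-P_i(x-p_i).
\]
Here $\Pi_i$ is an orthogonal projection of rank $n-d$, and $P_i:\R^n\to\R^n$ is a sum of homogeneous polynomials of degrees $2,\dots,k-1$, each bounded by $L$ on the unit ball. Choose one which minimizes $\max\{|R_i(p_j)|:|p_j-p_i|\leq3Kh\}$.

\item \textit{Gluing.} Fix a smooth $\chi\geq0$ which is supported in $B(0,4)$ and equals $1$ on $B(0,3)$. On $U=\bigcup_{i\in I}B(p_i,3h)$, normalize the functions $\chi((x-p_i)/h)$ to a partition of unity $\chi_i$. Put $R=\sum_i\chi_iR_i$, and let $\Pi(x)$ be the spectral projection of $\sum_i\chi_i(x)\Pi_i$ for the eigenvalues above $1/2$. Define
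\[
\Mh=\{x\in U:\Pi(x)R(x)=0\}.
\]

\item \textit{Smoothing.} Project the sites to $\Mh$ and form the spline (\ref{rep}) there.
\end{enumerate}

\subsection{Geometry of the Estimate}

\begin{prop}\label{geometry}
The set $\Mh$ is a smooth closed manifold, and $\Phi=\pi|_\M$ is a $C^k$ diffeomorphism onto it. Let $g$ be the metric of $\Mh$, and let $g'=g+\alpha$ be the metric of $\M$ transported by $\Phi$. Then, with respect to $g$,
\begin{equation*}
|\nabla^j\alpha|\leq Ch^{k-j}\quad(j\leq k-1),\qquad|\nabla^q\Rm|\leq C\quad(q\leq k-2).
\end{equation*}
The charts $\Phi\circ X_p$ are bounded in $C^k$ on a ball of fixed radius, and the Poincar\'e constant of $\Mh$ is bounded.
\end{prop}
\begin{proof}
\textit{Accuracy of the fits.} The Taylor polynomial of $F_{p_i}$ supplies a competitor in Step 1, so the minimum there is $O(h^k)$. The map $R_i\circ X_{p_i}$ is bounded in $C^k$. Applying (\ref{norming}) to the components of its Taylor polynomial shows that $R_i=O(h^k)$ on $\M\cap B(p_i,8h)$.

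Fix $p\in\M$, and let $|p_i-p|<7h$. The polynomial $R_i\circ\bar X_p$ has bounded degree and is $O(h^k)$ for $|t|\leq h/2$. By equivalence of norms,
\begin{equation}\label{residual}
|\partial^j(R_i\circ\bar X_p)|\leq C_jh^{k-j}\qquad(|t|\leq h/2,\ j\geq0).
\end{equation}
Since $DR_i(p)=\Pi_i+O(h)$, the case $j=1$ shows that $\Pi_i$ is $O(h)$ on $T_p\M$. The projections $\Pi_i$ and $\Pi_p$ have equal rank, so $\Pi_i=\Pi_p+O(h)$. We also have $|\partial^j\chi_i|\leq C_jh^{-j}$, and the spectral projection is a smooth function of a symmetric matrix near $\Pi_p$. Hence, for $|x|<3$ with $p+hx\in U$,
\begin{equation}\label{rescaled}
\Pi(p+hx)=\Pi_p+O(h),\qquad h^{-1}R(p+hx)=\Pi_px+O(h)
\end{equation}
in every $C^r$ norm with respect to $x$.

\medskip
\textit{Local graphs.} Take a point of $\Mh$, and let $p$ be a nearest point of $\M$. Their difference is normal at $p$ and shorter than $3h$, so (\ref{rescaled}) shows that it is $O(h^2)$. As $U$ contains the $h$-neighborhood of $\M$, the set $\Mh$ is compact.

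For any $p\in\M$, tangent vectors $|\xi|\leq1/2$ and normal vectors $|z|\leq3/4$, define
\[
\Theta(\xi,z)=h^{-1}\Pi_p(\Pi R)(\bar X_p(h\xi)+hz).
\]
The projection $\Pi_p$ is injective on the range of $\Pi$, so the zeros of $\Theta$ describe $\Mh$ in this region. By (\ref{rescaled}) and (\ref{residual}), we have $\Theta=z+O(h)$ and $\Theta(\cdot,0)=O(h^{k-1})$ in every $C^r$ norm. The contraction principle and the implicit function theorem give a unique zero $z(\xi)$, which is bounded in every $C^r$ norm. The identity
\[
z(\xi)=-\Big(\int_0^1\partial_z\Theta(\xi,sz(\xi))\,ds\Big)^{-1}\Theta(\xi,0)
\]
improves these bounds to $O(h^{k-1})$. Thus $\hat X_p(t)=\bar X_p(t)+hz(t/h)$, $|t|\leq h/2$, parametrizes a part of $\Mh$ containing $\Mh\cap B(p,h/2)$, and
\begin{equation}\label{graphs}
|\partial^j(\hat X_p-X_p)|\leq Ch^{k-j}\quad(j\leq k),\qquad|\partial^j\hat X_p|\leq C_j(1+h^{k-j})\quad(j\geq1).
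\end{equation}
By the Gauss equation, $\nabla^q\Rm$ involves at most $q+2$ derivatives of $\hat X_p$. This proves the curvature bound.

\medskip
\textit{The projection.} After dilation by $1/h$, the graph just constructed is $O(h)$-close to a plane in every $C^r$ norm. For $x\in B(p,h/8)$, the nearest points of $\Mh$ lie inside this graph, and the squared distance to $x$ is uniformly convex in the graph coordinate. Hence $u_0(x)=x-\pi(x)$ is smooth on this ball, with $|\partial^ju_0|\leq C_jh^{1-j}$. Since $u_0\circ\hat X_p=0$, for $|t|\leq h/16$ we have
\[
u_0\circ X_p=\Big(\int_0^1Du_0\big(\hat X_p+s(X_p-\hat X_p)\big)ds\Big)(X_p-\hat X_p).
\]
By (\ref{graphs}), it follows that $|\partial^j(u_0\circ X_p)|\leq Ch^{k-j}$ for $j\leq k$.

In the graph coordinates, $\Phi$ therefore has derivative $\mathrm{Id}+O(h)$ and is a local $C^k$ diffeomorphism. Two points with the same image are $O(h^2)$ apart, so they lie in one such chart and coincide. The image of $\Phi$ is open and closed, and it meets each of the connected graphs covering $\Mh$. Thus $\Phi$ is onto. The transition maps between the charts $X_p$ are bounded in $C^k$, so the local bounds show that $\Phi\circ X_p=X_p-u_0\circ X_p$ is bounded in $C^k$ on a ball of fixed radius.

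\medskip
\textit{The metric.} We have $\Phi^{-1}(x)=x+u(x)$, where $u=u_0\circ\Phi^{-1}$ is normal to $\Mh$. After dilation by $1/h$, the map $\Phi^{-1}$ is bounded in $C^k$. Hence $|\partial^ju|\leq Ch^{k-j}$ for $j\leq k$ in the chart $\hat X_p$, for $|t|\leq h/32$. Differentiating the relation $u\cdot\partial_i\hat X_p=0$ gives
\begin{equation*}
\alpha_{ij}=-2u\cdot\partial_i\partial_j\hat X_p+\partial_iu\cdot\partial_ju .
\end{equation*}
Since $k\geq2$, the $q$th derivatives of $\partial^2\hat X_p$ and of the Christoffel symbols are $O(h^{-q})$. The product rule yields $|\nabla^j\alpha|\leq C(h^{k-j}+h^{2k-2-j})\leq Ch^{k-j}$.

Finally, $\M$ is connected and is covered by a bounded number of chart balls of fixed radius, which can be chosen so that neighboring balls overlap in a set of volume bounded below. Chaining the Euclidean Poincar\'e inequalities bounds the Poincar\'e constant of $g'$, and hence that of the comparable metric $g$.
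\end{proof}

From now on we work on $(\Mh,g)$ and identify each site with its image under $\Phi$. All results of Sections 2.2 and 2.3 apply with uniform constants and $\varepsilon=Ch^k$. The assumption $k\geq2m-2$ supplies the curvature bounds needed in Lemma \ref{elliptic}. It also gives
\begin{equation}\label{eta}
\eta^2\leq Ch^{2k-2m+2}\leq Ch^k .
\end{equation}

We need two sampling inequalities, of the type proved by Utreras \cite{utreras} in Euclidean domains. Put $\norm v_h^2=\norm v_N^2+h^{2m}\HH(v)$.

\begin{lemma}\label{sampling}
For $v\in W^{m,2}(\Mh)$,
\begin{equation*}
\norm v_N\leq C\big(\norm v+h^m\norm{\nabla^mv}\big),\qquad\sum_{j=0}^mh^j\norm{\nabla^jv}\leq C\norm v_h .
\end{equation*}
The same holds on the unit sphere with $h$-balanced sites.
\end{lemma}
\begin{proof}
Work in a chart $\Phi\circ X_p$, on the ball $B=\{|t|\leq2Kh\}$. It contains at most $CNh^d$ sites. By (\ref{norming}), the quantities $\int_BQ^2$ and $N^{-1}\sum_{t_i\in B}Q(t_i)^2$ are comparable for polynomials $Q$ of degree less than $m$. Since $2m>d$, the Bramble--Hilbert lemma gives such a polynomial with
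\[
\sup_B|v-Q|^2\leq Ch^{2m-d}\int_B|\partial^mv|^2 .
\]
Hence each of $\int_Bv^2$ and $N^{-1}\sum_{t_i\in B}v(t_i)^2$ is at most $C$ times the other plus $Ch^{2m}\int_B|\partial^mv|^2$. The chart is bounded in $C^m$, so $|\partial^mv|\leq C\sum_{j=1}^m|\nabla^jv|$.

Let $p$ range over a maximal $h$-separated subset of $\M$. The corresponding balls cover $\Mh$ with bounded overlap. Summing over them and using Lemma \ref{interp} proves both inequalities. On the sphere, use the charts $X_p$.
\end{proof}

\subsection{Asymptotic Error}

We prove the first bound in Theorem \ref{unknown}(i). Let $\norm\y_N=1$ and $\tau=\lambda/N$. In the notation of Lemma \ref{compare}, $f=\hat f_\lambda$ and $f'=f_\lambda\circ\Phi^{-1}$. Both smoother matrices are symmetric, so it is enough to bound $\langle\y,f-f'\rangle_N$. By Lemma \ref{compare} and (\ref{eta}), this reduces to the following estimate.

\begin{prop}\label{key}
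For every $\tau>0$, we have $\tau|\DD(f,f)|\leq Ch^k$.
\end{prop}
\begin{proof}
Taking $v=f$ in (\ref{EL}) shows that $\norm f_N$, $\norm{\y-f}_N$ and $\tau\HH(f)$ are all at most $1$. If $\tau\leq h^{2m}$, then (\ref{Da}) and Lemma \ref{sampling} give
\[
\tau|\DD(f,f)|\leq Ch^k\tau h^{-2m}\norm f_h^2\leq Ch^k .
\]

Suppose now that $\tau>h^{2m}$. Put $\ell=\min(\tau^{1/(2m)},1)\geq h$ and $\tilde f=\tau^{1/2}\ell^{-m}(f-\bar f)$. We must show that $|\DD(\tilde f,\tilde f)|\leq Ch^k\ell^{-2m}$. We have $\norm{\nabla^m\tilde f}\leq\ell^{-m}$. We also have $\norm{\tilde f}\leq C$, by Lemma \ref{sampling} if $\tau\leq1$, and by the Poincar\'e inequality and Lemma \ref{interp} if $\tau>1$. Therefore
\begin{equation}\label{ftilde}
\norm{\nabla^j\tilde f}\leq C\ell^{-j}\qquad(0\leq j\leq m).
\end{equation}

By (\ref{EL}) and Lemma \ref{sampling},
\[
\ell^{2m}|\HH(\tilde f,v)|\leq\norm v_N\leq C\big(\norm v^2+h^{2m}\HH(v)\big)^{1/2}.
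\]
The Riesz representation theorem gives $w\in W^{m,2}(\Mh)$ such that
\begin{equation*}
\ell^{2m}\HH(\tilde f,v)=\int wv\,d\mu+h^{2m}\HH(w,v)\quad\text{for all }v,\qquad\norm w+h^m\norm{\nabla^mw}\leq C .
\end{equation*}
Split $\tilde f=f_0+f_1$, where $f_1=(h/\ell)^{2m}w$. Then $\norm{f_0}\leq C$, and $\ell^{2m}Af_0=w$ weakly. Since $\Mh$ is smooth, elliptic regularity gives $f_0\in W^{2m,2}$. Using Lemma \ref{elliptic} for $f_0$, we obtain
\begin{equation}\label{split}
\norm{\nabla^jf_0}\leq C\ell^{-j}\quad(j\leq2m-1),\qquad\norm{\nabla^mf_1}\leq Ch^m\ell^{-2m}.
\end{equation}

Apply (\ref{Dc}) to $\tilde f$. The remainder is $O(h^k\ell^{-2m})$ by (\ref{eta}). In the $j$th integral, split only the last factor. For the part containing $f_0$, integrate by parts $j$ times to remove all derivatives from $\alpha$. By (\ref{ftilde}) and (\ref{split}),
\begin{equation*}
\Big|\int\nabla^j\alpha*\nabla^{m-j}\tilde f*\nabla^mf_0\,d\mu\Big|
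\leq Ch^k\sum_{i=0}^j\norm{\nabla^{m-i}\tilde f}\,\norm{\nabla^{m+i}f_0}\leq Ch^k\ell^{-2m}.
\end{equation*}
Only derivatives of $\tilde f$ up to order $m$ and of $f_0$ up to order $2m-1$ occur here. The part containing $f_1$ is bounded directly:
\begin{equation*}
\Big|\int\nabla^j\alpha*\nabla^{m-j}\tilde f*\nabla^mf_1\,d\mu\Big|
\leq Ch^{k-j}\,\ell^{j-m}\,h^m\ell^{-2m}=Ch^k(h/\ell)^{m-j}\ell^{-2m}.
\end{equation*}
Since $h\leq\ell$, this completes the proof.
\end{proof}

Part (ii) of the theorem follows from part (i) once we know that random sites are balanced. A ball of small radius $\rho$ centered on $\M$ has probability comparable to $\rho^d$. Take a maximal $h/2$-separated subset of $\M$, which has $O(h^{-d})$ points, and apply Chernoff's inequality to the balls of radii $h/2$ and $2h$ around them. For a fixed $\theta$, the sites fail to be $h$-balanced with probability at most $Ch^{-d}\exp(-cNh^d)$. This is at most $1/N$ when $C_0$ is large.

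\subsection{Out-of-sample Prediction}

To prove the second bound in Theorem \ref{unknown}(i), let $\tau\geq h^{2m}$, $\norm\y_N=1$ and $e=f-f'$. Then $\norm f_h^2\leq2$, and we have just shown that $\norm e_N\leq Ch^k$. By Lemma \ref{compare}, (\ref{Da}) and Lemma \ref{sampling},
\begin{equation*}
\norm e_h^2\leq Ch^{2k}+2h^{2m}\DD(f,e)\leq Ch^{2k}+Ch^k\norm e_h .
\end{equation*}
Hence $\norm e\leq C\norm e_h\leq Ch^k$. The two volume measures are comparable, so parts (i) and (ii) are proved. \qed

\bigskip
The informal rate $O_p(N^{-1/d})$ in \cite{kim} refers to the largest error at a site. Our estimator is faster in this sense too, for every $k\geq2$.

\begin{cor}
Let $m=2$ and $d\leq3$, with sites and $h$ as in Theorem \ref{unknown}(ii). Suppose $y_i=f^*(p_i)+\epsilon_i$, where $f^*\in W^{2,2}(\M)$ and the errors are i.i.d.\ $N(0,\sigma^2)$, independent of the sites. For any deterministic sequence $\lambda=\lambda_N>0$,
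\[
\max_i\big|(\widehat\Sm_\lambda\y-\Sm_\lambda\y)_i\big|=O_p(h^{k-d/4})=o_p(N^{-1/d}).
\]
\end{cor}
\begin{proof}
Condition on balanced sites. Each coordinate of $(\widehat\Sm_\lambda-\Sm_\lambda)\epsilon$ is Gaussian with standard deviation at most $C\sigma h^k$. The noise thus contributes $O_p(h^k\sqrt{\log N})$.

For the noiseless responses, comparison with $f^*\circ\Phi^{-1}$ gives $\HH(f)=O(1)$. Hence $\norm{\nabla^2e}=O(h^{k-1})$ by Lemma \ref{compare}, and $\norm e=O(h^k)$ by Lemma \ref{sampling}. The Sobolev inequality on chart balls of radius $\rho$ gives $\sup|e|\leq C\rho^{-d/2}(\norm e+\rho^2\norm{\nabla^2e})$. Take $\rho=h^{1/2}$, and note that $k-d/4\geq5/4$.
\end{proof}

\subsection{Optimality}

It remains to prove Theorem \ref{unknown}(iii). A bump of height comparable to $h^k$ can be hidden between the sites. We must show that it changes the smoother matrix by the same order, and we begin with its effect on the energy of a polynomial.

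\begin{lemma}\label{variation}
There are a homogeneous polynomial $Q$ of degree $m$ on $\R^d$ and a constant $c_Q\neq0$ with the following property. For $\psi\in C_c^\infty(\R^d)$, multiplying the Euclidean metric by $1+2\varepsilon\psi$ changes the energy of $Q$, on any ball containing $\supp\psi$, by $\varepsilon c_Q\int\psi+O(\varepsilon^2)$.
\end{lemma}
\begin{proof}
Let $T=\partial^mQ$, a constant symmetric tensor. The volume element and the $m$ inverse metrics contribute $(d-2m)|T|^2\int\psi$ to the first variation. The Christoffel symbols have variation
\[
\dot\Gamma^l_{ij}=\delta_{li}\partial_j\psi+\delta_{lj}\partial_i\psi-\delta_{ij}\partial_l\psi .
\]
Write $\nabla^mQ=\nabla(\nabla^{m-1}Q)$. The variation of the inner tensor has compact support, so its derivative integrates to zero against $T$. The outer derivative contributes $m-1$ Christoffel terms. Let $J$ denote a string of $m-2$ indices, and sum over repeated indices. Since $(\partial^{m-1}Q)_{lJ}=T_{qlJ}x^q$ and $\int x^q\partial_j\psi=-\delta_{qj}\int\psi$, the integral of these terms against $T$ is
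\[
-(m-1)\int T_{ijJ}\,\dot\Gamma^l_{ij}\,T_{qlJ}\,x^q\,dx=(m-1)\big(2|T|^2-|\tr T|^2\big)\int\psi .
\]
This is counted twice in the variation of $|\nabla^mQ|^2$, so
\[
c_Q=(d+2m-4)|T|^2-2(m-1)|\tr T|^2 .
\]
If $d\geq2$, the harmonic polynomial $Q=\operatorname{Re}(x^1+\mathrm ix^2)^m$ has $\tr T=0$ and $c_Q>0$. If $d=1$, then $Q=x^m$ has $c_Q=-|T|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}(iii)]
\textit{The models.} The base manifold is now the unit sphere $\mathbb S^d\subset\R^{d+1}\subseteq\R^n$ with its round metric $g$. Let $q_1,\dots,q_N$ be i.i.d.\ uniform on it. Choose $r$ so that a geodesic ball of radius $r$ has probability $\log N/(2N)$, and fix $J\geq cN/\log N$ disjoint balls $B_1,\dots,B_J$ of this radius. Take $h=C_0(\log N/N)^{1/d}$ with $C_0$ large, so that $r\leq h\leq Cr$.

Each ball is empty with probability asymptotic to $N^{-1/2}$, and these events are pairwise negatively correlated. The number of empty balls thus has mean tending to infinity and variance at most its mean. Let $\mathcal A$ be the event that some ball is empty and the $q_i$ are $h$-balanced. Then $\mathbb P(\mathcal A)\to1$.

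Fix a smooth $\psi\geq0$, $\psi\neq0$, with compact support in the open unit ball. Let $\psi_j=\psi(x/r)$ in normal coordinates $x$ at the center of $B_j$. Put $\varepsilon=\kappa r^k$ for a small constant $\kappa$. For $\omega\in\{0,1\}^J$, define
\[
u_\omega=\varepsilon\sum_j\omega_j\psi_j,\qquad\M_\omega=\{(1+u_\omega(q))q:q\in\mathbb S^d\},\qquad p_i=(1+u_\omega(q_i))q_i .
\]
Since $\norm{u_\omega}_{C^k}\leq C\kappa$, these manifolds and sampling laws belong to the model when $L$ is large and $\kappa$ is small. The metric of $\M_\omega$ pulls back to $(1+u_\omega)^2g+du_\omega\otimes du_\omega$. It satisfies (\ref{pert}) with $C\varepsilon$ in place of $\varepsilon$, and $\eta^2\leq C\kappa\varepsilon$ because $k\geq2m-2$. Denote its smoother matrix by $\Sm^\omega_\lambda$.

\medskip
\textit{The responses.} On $\mathcal A$, let $B_j$ be the first empty ball. Let $\omega$ and $\omega'$ differ only in that $\omega_j=1$ and $\omega'_j=0$. The two models then produce the same sites.

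Let $\ell=\Lambda h$ for a large constant $\Lambda$. In the normal coordinates of $B_j$, put $\phi(x)=Q(x)\chi(x/\ell)$, where $Q$ comes from Lemma \ref{variation} and $\chi$ is a fixed cutoff equal to $1$ on the unit ball. Take $y_i=\phi(q_i)$ and $\lambda=Nh^{2m}$. By scaling and Lemma \ref{sampling},
\[
\norm{A\phi}\leq C\ell^{d/2-m},\qquad\norm\y_N^2\leq C\ell^{2m+d}.
\]
Here and below, $C$ is independent of $\Lambda$ and $\kappa$ once $N$ is large.

Let $f$ be the spline of these data on the round sphere. Testing (\ref{EL}) with $\phi-f$ gives
\[
\norm{\phi-f}_h^2=h^{2m}\HH(\phi,\phi-f)\leq Ch^{2m}\norm{A\phi}\,\norm{\phi-f}_h,
\]
and therefore
\begin{equation}\label{close}
\norm{\phi-f}_h\leq C\Lambda^{d/2-m}h^{m+d/2}.
\end{equation}

\medskip
\textit{The effect of one bump.} The energies of $\M_\omega$ and $\M_{\omega'}$ differ only on $B_j$. Their difference is thus the form $\DD$ associated with a single bump on the round sphere. Apply Lemma \ref{compare} to each model, with the round sphere as base, and subtract:
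\begin{equation}\label{difference}
\big\langle\y,(\Sm_\lambda^{\omega'}-\Sm_\lambda^\omega)\y\big\rangle_N=h^{2m}\DD(f,f)+O(\kappa\varepsilon)\norm\y_N^2 .
\end{equation}
For this bump we have $[\phi]\leq Ch^{m+d/2}$. By (\ref{Da}), (\ref{close}) and Lemma \ref{sampling},
\[
|\DD(f,f)-\DD(\phi,\phi)|\leq C\Lambda^{d/2-m}\varepsilon h^d .
\]

To evaluate $\DD(\phi,\phi)$, note that $\phi=Q$ on $B_j$. Use the coordinate $x/r$ and divide the metrics by $r^2$. The round metric becomes $\delta_{il}+O(r^2)$. Since $\varepsilon r^{-2}\leq\kappa$, the perturbation becomes $\varepsilon(2\psi\delta_{il}+O(\kappa+r))$. Both estimates hold in $C^{m-1}$ on the unit ball. The energy density of $Q$ is a smooth function of the metric and its first $m-1$ derivatives. Lemma \ref{variation} and the homogeneity of $Q$ therefore give
\[
\DD(\phi,\phi)=\varepsilon r^d\Big(c_Q\int\psi+O(\kappa+r)\Big).
\]
Consequently, for a fixed $c_1>0$, the absolute value of (\ref{difference}) is at least
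\[
\varepsilon h^{2m+d}\big(c_1-C\Lambda^{d/2-m}-C\kappa\Lambda^{2m+d}-Cr\big).
\]
As $2m>d$, we can choose first $\Lambda$ large, then $\kappa$ small, and then $N$ large, so that the bracket is at least $c_1/2$. It follows that $\y\neq0$ and
\[
\norm{(\Sm_\lambda^{\omega'}-\Sm_\lambda^\omega)\y}_2\geq c_2\varepsilon\norm\y_2
\]
for a constant $c_2>0$.

\medskip
\textit{Averaging.} The index $j$ and the pair $(\lambda,\y/\norm\y_2)$ depend only on the $q_i$. Given this pair, a procedure returns the same vector under $\omega$ and $\omega'$. Its error is therefore at least $c_2\varepsilon/2$ under one of them. So on $\mathcal A$, this error occurs for at least half of all $\omega$. Averaging over $\omega$, we find a fixed model in which it occurs with probability at least $\mathbb P(\mathcal A)/2\geq1/3$. Since $\varepsilon$ is comparable to $(\log N/N)^{k/d}$, the proof is complete.
\end{proof}

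\subsection{Dimensionality}

The exponent in (\ref{rate}) involves only the intrinsic dimension. Moreover $k\geq m>d/2$, so the rate is always $o(N^{-1/2})$. Whenever $\norm\y_N=O_p(1)$, Theorem \ref{unknown} gives
\[
\sup_{\lambda>0}\sum_{i=1}^N\big(\hat f_\lambda(\pi(p_i))-f_\lambda(p_i)\big)^2=o_p(1),
\]
with no normalization by $N$. In every dimension, the cost of not knowing the manifold is thus smaller than the statistical error of a parametric model.

Theorem \ref{unknown} assumes a closed manifold and noiseless predictors. It concerns the accuracy attainable from the sample, and we have not analyzed the cost of computing the Green's function of $\Mh$. For $m\geq3$, we leave open the optimal rate in the range $m\leq k<2m-2$. For the Hessian penalty this range is empty.

\end{document}
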